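# Partitioned Local Depth in high dimensions: optimal classification and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how partitioned local depth (PaLD) treats a test point when the dimension $d$ grows with the number $n$ of reference points. For a broad class of distributions, PaLD's natural threshold selects neighborhoods that contain a constant fraction of the data. As a result, the parameter-free Count classifier of online PaLD attains the minimax separation rate for two Gaussian classes, with no logarithmic loss. No $k$-nearest neighbor rule with $k=o(n)$ attains this rate.

The same threshold declares a constant fraction of normal data to be outliers, and in our model this fraction depends only on kurtosis. For standard Gaussian data, large neighborhoods and false alarms persist until $n=d^{(1/2+o(1))d}$. There, neighborhoods collapse from linear size to $n^{o(1)}$ and the false alarms disappear.

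## 1. Introduction

This article analyzes partitioned local depth (PaLD) for high-dimensional data. PaLD [4] decides which points are neighbors by comparing cohesion with a threshold computed from the data. It thus avoids the parameter $k$ of $k$-nearest neighbors (knn).

Foley and Lee [8] adapted PaLD to online classification and anomaly detection. They recommend it for data with many features and moderately many samples, in the hope that relative comparisons soften the curse of dimensionality. They also note that it would add little if it merely reproduced knn. We prove that PaLD does differ from knn in high dimensions. The difference makes it a rate-optimal classifier, but it also makes the natural threshold unreliable as an outlier cutoff.

### 1.1 Related Work

The theory of PaLD in [3, 4, 11] concerns conservation laws, invariances and well-separated sets. Scalability is studied in [2, 7, 8]. The analysis in [2] also averages focus sizes over independent random dissimilarities, a model that lacks the fluctuation of norms behind our results. We know of no earlier limit theorem for PaLD in growing dimension.

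The Gaussian limit of high-dimensional distance arrays, and the nearest neighbor "hubs" it creates, go back to Newman, Rinott and Tversky [12, 13]; see also [9, 14]. Angiulli [1] obtained a kurtosis-dependent limit for another outlier score. Chen [6] studies Gaussian nearest neighbors for $d\asymp\log n$, using the angular density that also appears in Lemma 4.4 below.

The minimax classification rate is known. Hall and Pham [10] showed that centroid classifiers attain it and that rules based on nearest neighbor distance do not. What is new here is that PaLD attains it.

### 1.2 Summary of Contribution

The Count classifier of [8] assigns a test point $t$ to the class with the most reference points $x$ whose cohesion $c_{x,t}$ reaches the natural threshold $\tau$. We write $a\ll b$ for $a/b\to0$.

**Theorem 1.** *Let the reference points and the test point be drawn independently from the equally likely classes $N(\pm\mu,I_d)$. Suppose $n\to\infty$, $n\le d/\log^{16}d$ and $|\mu|^2\ll\sqrt d$. The error probability of the Count classifier tends to zero if and only if*
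$$|\mu|^2\gg\sqrt{d/n}.$$
*This condition is necessary for every classifier, in the worst case over the direction of $\mu$. For every sequence $k=o(n)$, there is a sequence $\mu$ satisfying it for which the error probability of knn tends to $1/2$.*

The positive part holds for general covariances and many non-Gaussian laws (Theorem 3.2). Our second result describes the neighborhoods themselves.

**Theorem 2.** *Let the reference points and $t$ be independent $N(0,I_d)$ vectors. Suppose $n,d\to\infty$ and $2\log n/(d\log d)\to\gamma<\infty$. There are absolute constants $\theta\in(1,\infty)$ and $\pi_0\in(0,1)$ such that the following hold in probability.*

| | $n\tau$ | Strong neighbors of $t$ | $P(t\text{ is an outlier})$ |
|---|---|---|---|
| $\gamma<1$ | $\to\theta$ | of order $n$, unless there are none | $\to\pi_0$ |
| $\gamma>1$ | $\sim\frac14(1-\frac1\gamma)\log n$ | $n^{(1-1/\gamma)/2+o(1)}$ | $\to0$ |

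Thus the exponent of the neighborhood size falls from $1$ to $0$ at $\gamma=1$ and then grows again.

### Organization of the paper

Section 2 gives the model and the two phases. Section 3 treats anomaly detection and prediction. Proofs are in Section 4, discussion is in Section 5, and the lower bounds for other classifiers are in Appendix A.

## 2. A high-dimensional formulation of PaLD

### 2.1 Review of PaLD

Let $S$ be a set of $n$ reference points in Euclidean space, and let $T=S\cup\{t\}$. The *local focus* of $x,y\in T$ and its size are
$$U_{x,y}=\{z\in T:\min(|z-x|,|z-y|)\le|x-y|\},\qquad V_{x,y}=|U_{x,y}|.$$
The cohesion $c_{x,w}$ is the average over $y\ne x$ of $I(w\in U_{x,y},\ |w-x|<|w-y|)/V_{x,y}$. Our data have no tied distances. For $w\neq x$, the indicator therefore equals one exactly when $y\notin U_{x,w}$.

We rescale cohesion and the natural threshold as $C_{x,w}=nc_{x,w}$ and $\hat\theta=n\tau(T)$. Then
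$$C_{x,w}=\sum_{y\in T\setminus U_{x,w}}\frac1{V_{x,y}},\qquad C_{x,x}=\sum_{y\ne x}\frac1{V_{x,y}},\qquad \hat\theta=\frac1{2(n+1)}\sum_{x\in T}C_{x,x}.\tag{2.1}$$

A link is *strong* if $W_{x,w}:=\min(C_{x,w},C_{w,x})\ge\hat\theta$. We write $N(t)$ for the set of strong neighbors of $t$, and call $t$ an *outlier* if $N(t)=\emptyset$. The *clusters* are the components of the graph of strong links.

If $y_j$ is the $j$th nearest neighbor of $x$, then $V_{x,y_j}\ge j+1$. Hence $C_{x,w}\le C_{x,x}\le\log(n+1)$.

With $\theta_S=(n-1)\tau(S)$, the marginal formula of [8] reads
$$(n+1)\hat\theta=n\theta_S+C_{t,t}-\sum_{\{x,y\}\subset S}\frac{I(t\in U_{x,y})}{V_{x,y}(V_{x,y}-1)}.$$
The average of the last sum over the choice of $t\in T$ is at most $\hat\theta$. So for exchangeable data
$$E|\hat\theta-\theta_S|=O(n^{-1}\log n).\tag{2.2}$$

### 2.2 The sampling model and its Gaussian limit

Fix an atomless sub-Gaussian variable $\zeta$ with mean $0$ and variance $1$. The points of $T$ are independent and have the form
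$$x=Y_x\mu+\xi_x\in\mathbb R^D,\qquad \xi_x=\big(\sqrt{\lambda_k}\,\zeta_{x,k}\big)_{k\le D}.$$
The labels $Y_x$ are fair signs, the $\zeta_{x,k}$ are copies of $\zeta$, and all of these are independent. Conditioning on a point includes conditioning on its label.

PaLD is scale invariant, so we normalize $\max_k\lambda_k=1$. The *effective dimension* and the *signal strength* are
$$d=\sum_k\lambda_k^2,\qquad \eta=|\mu|^2/\sqrt d.$$
For isotropic noise, $d=D$. Up to a similarity, the case $\mu=0$ includes every nondegenerate Gaussian distribution. **Throughout, $n,d\to\infty$ and $\eta\to0$.** Convergence of random quantities is in probability unless stated otherwise.

Put
$$a_x=\frac{|x|^2-E|x|^2}{2\sqrt d},\qquad g_{x,y}=-\frac{\langle x,y\rangle}{\sqrt d}.$$
Then $|x-y|^2=2E|x|^2+2\sqrt d\,(a_x+a_y+g_{x,y})$, so distances are ordered as the sums $a_x+a_y+g_{x,y}$.

Let $\alpha^2=(E\zeta^4-1)/4>0$ and $\sigma^2=1+\alpha^2$. Let $A\sim N(0,\alpha^2)$ and $Z_1,Z_2\sim N(0,1)$ be independent. With $\Phi$ the standard normal distribution function, define
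$$u(p)=\Phi(p/\sigma),\qquad f(p,q)=P(A+Z_1\le p\ \text{ or }\ A+Z_2\le q),$$
$$\psi_a(p,q)=E\,\frac{I(A+Z_1>p,\ A+Z_2>q)}{f(A+Z_1,\ a+Z_1)}.$$
The limits of cohesion, link weight, self-cohesion and the threshold will be, respectively,
$$\Psi(a,b,g)=\psi_a(b+g,a+g),\qquad \Omega(a,b,g)=\min\{\Psi(a,b,g),\Psi(b,a,g)\},$$
$$\Gamma(a)=\psi_a(-\infty,-\infty),\qquad \theta=\tfrac12E\,\Gamma(A).$$
They depend on the model only through the kurtosis $E\zeta^4$. By Lemma 4.1, there is a unique $a_*$ with $\Gamma(a_*)=\theta$.

### 2.3 The natural threshold and the two phases

We call the data *standard Gaussian with exponent $\gamma$* if they have law $N(0,I_d)$ and $2\log n/(d\log d)\to\gamma$.

**Theorem 2.1 (dense phase).** *Suppose that $n\le d^{O(1)}$, or that the data are standard Gaussian with exponent $\gamma<1$. Then*
$$\hat\theta\to\theta,\qquad C_{t,t}-\Gamma(a_t)\to0,\qquad |N(t)|/n-\rho(a_t)\to0,$$
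*where $\rho(b)=P(\Omega(A,b,Z_1)\ge\theta)$. The function $\rho$ is continuous, and $\rho(b)>0$ exactly when $b<a_*$.*

**Theorem 2.2 (sparse phase).** *Suppose that the data are standard Gaussian with exponent $\gamma\in(1,\infty)$. Put $\Lambda=\log n-\frac d2\log d$. Then*
$$\hat\theta/\Lambda\to1/4,\qquad \log|N(t)|/\Lambda\to1/2.$$

The mechanism is as follows. A focus is small only if each of its two defining points is a near neighbor of the other. In high dimensions, the near neighbors of $x$ tend to lie closer to the center than $x$ does, and they have many closer neighbors of their own. Small foci are therefore rare, and $\hat\theta$ stays bounded. This changes when the sample reaches distances of order one, which for standard Gaussian data takes about $d^{d/2}$ points.

## 3. Applications

### 3.1 Online anomaly detection

The anomaly score of [8] is $n^{-1}\max_{x\in S}W_{t,x}$. In the dense phase, the score of a normal test point is asymptotically a decreasing function of its distance from the mean.

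**Theorem 3.1.** *Under the hypotheses of Theorem 2.1,*
$$\max_{x\in S}W_{t,x}-\Gamma(a_t)\to0,\qquad P(N(t)=\emptyset)\to\pi_0:=P(A>a_*)\in(0,1).$$
*Moreover, $T$ has $(\pi_0+o_P(1))n$ singleton clusters and one cluster of size $(1-\pi_0+o_P(1))n$.*

In particular, for polynomial sample sizes, all Gaussian distributions of diverging effective dimension have the same positive limiting false alarm rate.

### 3.2 Semi-supervised prediction

The Count classifier predicts the sign of $\sum_{x\in S}Y_xI(C_{x,t}\ge\hat\theta)$. Tied votes, here and for knn, are broken at random.

Call $\zeta$ *regular* if the squared Hellinger distance between the laws of $\zeta$ and $(1+s)\zeta$ is $O(s^2)$ as $s\to0$. This is a finite Fisher information condition, and the normal law satisfies it.

**Theorem 3.2.** *Suppose that $\zeta$ is regular, $n\le d^{O(1)}$, and*
$$\sqrt{d/n}+\log^8d\ \ll\ |\mu|^2\ \ll\ \sqrt d.$$
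*Then the error probability of the Count classifier tends to zero.*

In this range, a single distance carries vanishing information about whether two points share a label. For comparison we record two lower bounds. The first is essentially known (cf. [10]).

**Proposition 3.3.** *Let the classes be $N(\pm\mu,I_d)$.*

*(a) If $n\le d$ and $n\eta^2=O(1)$, then the error of every classifier, maximized over the direction of $\mu$, is bounded away from zero.*

*(b) If $|\mu|\ge1$ and $k^{1-\epsilon}n^\epsilon\eta^2\to0$ for some fixed $\epsilon\in(0,1)$, then the error of knn tends to $1/2$.*

For example, knn with fixed $k$ is no better than guessing when $1\le|\mu|^2\le\sqrt d\,n^{-\epsilon}$.

## 4. Derivations and proofs

Below, $c$ and $M$ denote small and large positive constants, which may change from line to line. A quantity is *negligible* if it is $O(e^{-c\log^2d})$. Our basic error is
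$$\delta=\frac1{\sqrt n}+\frac{(1+|\mu|)\log^4d}{\sqrt d}+\eta^2\ \to\ 0.$$

We use the standard Vapnik–Chervonenkis (VC) bound. It states that, over a class of sets of bounded VC dimension, the expected maximal deviation of empirical frequencies from probabilities is $O(n^{-1/2})$.

### 4.1 The limit functions

**Lemma 4.1.**

*(a) $\Gamma$ is finite, continuous and strictly decreasing, with $\Gamma(-\infty)=\infty$ and $\Gamma(\infty)=1$. Also $1<\theta<\infty$.*

*(b) $\Psi$ is continuous and decreasing in each argument, strictly so in $g$. It increases to $\Gamma(a)$ as $g\to-\infty$. Also $\psi_a(p,q)\le\log(1/u(p))$.*

*(c) There is $\beta<1-\sigma^{-2}$ such that, for each $B$, some $c>0$ satisfies*
$$-\partial_p\psi_a(p,q)\ge c\,e^{-\beta p^2/2}\qquad\text{whenever } a\le B,\ p\le1,\ q\le p+B.$$

**Proof.** The function $f$ is continuous and strictly increasing in each argument, and
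$$u(\max(p,q))\le f(p,q)\le2u(\max(p,q)).\tag{4.1}$$
If $G$ is normal with variance less than $\sigma^2$, then $E[1/u(G)]<\infty$. Taking $G=a+Z_1$ shows that $\Gamma(a)<\infty$. Now take $G=Z_1+(A+A')/2$, where $A'$ is an independent copy of $A$. Its variance is $\sigma_1^2:=1+\alpha^2/2<\sigma^2$, so $\theta<\infty$.

Except for $\theta>1$, the other claims in (a) and (b) follow from (4.1), monotone and dominated convergence, and the fact that $u(A+Z_1)$ is uniform on $(0,1)$.

To prove $\theta>1$, consider the dissimilarities $A_i+A_j+Z_{ij}$ built from independent copies of $A$ and $Z_1$. Put $F=f(A_2+Z_{12},A_1+Z_{12})$. Then $E(1-F)^j$ is the probability that points $1$ and $2$ are mutual nearest neighbors among $j+2$ points. This is at least the probability $\binom{j+2}2^{-1}$ that they form the closest pair. The inequality is strict for $j=2$, because the array has full support. Hence
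$$2\theta=E[1/F]=\sum_{j\ge0}E(1-F)^j>\sum_{j\ge0}\binom{j+2}2^{-1}=2.$$

For (c), let $\phi_\alpha$ and $\phi$ be the densities of $A$ and $Z_1$. Then
$$-\partial_p\psi_a(p,q)=\int\frac{\phi_\alpha(z)\,\phi(p-z)\,\Phi(z-q)}{f(p,\ a+p-z)}\,dz.$$
Fix a small $\epsilon>0$ and restrict the integral to $|z-\epsilon p|\le1$. There $\Phi(z-q)\ge c$, and by (4.1) the denominator is at most $2u((1-\epsilon)p+M)$. So the integral is at least
$$\exp\Big(-\frac{p^2}2\Big[\frac{\epsilon^2}{\alpha^2}+(1-\epsilon)^2(1-\sigma^{-2})\Big]-M(1+|p|)\Big).$$
For small $\epsilon$, the bracket is less than $1-\sigma^{-2}$. Choose $\beta$ strictly between the two. ∎

### 4.2 Approximating cohesion

Call a point $x$ *good* if
$$\max_k\lambda_k\zeta_{x,k}^2\le\log^2d,\qquad|\langle\mu,\xi_x\rangle|\le|\mu|\log d,$$
and both $|\sum_k\lambda_k^2(\zeta_{x,k}^2-1)|$ and $|\sum_k\lambda_k^2\zeta_{x,k}|$ are at most $\sqrt d\log d$. A *good pair* consists of good points $x,w$ with $|\sum_k\lambda_k^2\zeta_{x,k}\zeta_{w,k}|\le\sqrt d\log d$.

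The quantity
$$\sum_kE\big[(\lambda_k\zeta^2)^2;\ \lambda_k\zeta^2>\log^2d\big]\le d\,E[\zeta^4;\ \zeta^2>\log^2d]\tag{4.2}$$
is negligible. Together with the inequalities of Bernstein and Hoeffding, this shows that a point is good except with negligible probability. Likewise, given a good $x$, a new point $y$ forms a good pair with it except with negligible probability.

A *down-set* is a Borel set that is closed under decreasing any coordinate.

**Lemma 4.2.** *Let $(x,w)$ be a good pair, let $y$ be a new point, and put $X=(a_y,g_{x,y},g_{w,y})$. Uniformly over good pairs and down-sets $\mathcal D\subset\mathbb R^3$,*
$$P(X\in\mathcal D\mid x,w,Y_y)=P\big((A,\ Z_1-\eta Y_xY_y,\ Z_2-\eta Y_wY_y)\in\mathcal D\big)+O(\delta),$$
$$P(X\in\mathcal D\mid x,w)=P\big((A,Z_1,Z_2)\in\mathcal D\big)+O(\delta).$$
*The same holds for $(a_y,g_{x,y})$ given one good point $x$.*

**Proof.** Write $a^0,g^0$ for the quantities $a,g$ computed with $\mu=0$. If $y$ is good, then $X$ is within $O(|\mu|\log d/\sqrt d)$ of
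$$(a_y^0,g_{x,y}^0,g_{w,y}^0)-\eta Y_y(0,Y_x,Y_w).$$
Given $x,w$, the first vector is the sum of the independent centered vectors
$$X_k=\frac{\lambda_k}{\sqrt d}\Big(\frac{\zeta_{y,k}^2-1}2,\ -\zeta_{x,k}\zeta_{y,k},\ -\zeta_{w,k}\zeta_{y,k}\Big).$$
Since the pair is good, its covariance is $\operatorname{diag}(\alpha^2,1,1)+O(\log d/\sqrt d)$.

Replace $X_k$ by zero when $\lambda_k\zeta_{y,k}^2>\log^2d$, and recenter. By (4.2), this changes the covariance negligibly, and it changes the sum negligibly outside an event of negligible probability. The new summands are bounded by $b=O(\log^2d/\sqrt d)$.

We now use Zaitsev's coupling, in the form [5, (1.1)]. For any $r>0$, a sum of independent centered vectors in $\mathbb R^3$ bounded by $b$ can be coupled with a centered Gaussian vector of the same covariance so that the two differ by more than $r$ with probability at most $Me^{-cr/b}$. Take $r=\log^4d/\sqrt d$ and correct the covariance by a linear map. Then $X$ is within $M\delta$ of the Gaussian vector in the first claim, except with negligible probability.

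So $P(X\in\mathcal D\mid x,w,Y_y)$ lies, up to a negligible error, between the probabilities of $\mathcal D$ under the shifts of that Gaussian by $\pm M\delta(1,1,1)$. These shifts cost $O(\delta)$ in total variation, which proves the first claim.

Averaging over $Y_y$ gives a symmetric mixture of two Gaussians. Its $\chi^2$-divergence from the law of $(A,Z_1,Z_2)$ is $\cosh(2\eta^2)-1$. The total variation distance is thus $O(\eta^2)$, which proves the second claim. For one good point, omit the third coordinate. ∎

By integrating over level sets, the lemma also applies to expectations of bounded decreasing functions.

Let $v_{x,y}$ be the probability, given $x$ and $y$, that a new point $z$ falls in their focus. This event is $\{a_z+g_{x,z}\le a_y+g_{x,y}\}\cup\{a_z+g_{y,z}\le a_x+g_{x,y}\}$, which is a down-set. So for good pairs
$$v_{x,y}=f_{x,y}+O(\delta),\qquad f_{x,y}:=f(a_y+g_{x,y},\ a_x+g_{x,y}).\tag{4.3}$$
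Given $x,y$, we have $V_{x,y}=2+\mathrm{Bin}(n-1,v_{x,y})$. The binomial bound $E[1/(V(V-1))]\le1/(n(n+1)v^2)$ gives
$$E[(n/V_{x,y})^2\mid x,y]\le\min(n,1/v_{x,y})^2.\tag{4.4}$$

For distinct $x,w\in T$, define
$$K_{x,w}(p,q)=\sum_{y\in T\setminus\{x,w\}}\frac{I(a_y+g_{x,y}>p,\ a_y+g_{w,y}>q)}{|U_{x,y}\cup\{w\}|}.$$
If $y\notin U_{x,w}$, then $w\in U_{x,y}$. Hence (2.1) gives
$$C_{x,w}=K_{x,w}(a_w+g_{x,w},\ a_x+g_{x,w}).\tag{4.5}$$

**Lemma 4.3.** *There is $M$ such that, uniformly over good pairs $(x,w)$ and numbers $p_0$ with $u_0:=u(p_0)\ge M\delta$,*
$$E\Big[\sup_{p\ge p_0,\ q}\big|K_{x,w}(p,q)-\psi_{a_x}(p,q)\big|\ \Big|\ x,w\Big]=O(\delta/u_0).$$

**Proof.** Condition on $x,w$. Put $u_y=u(a_y+g_{x,y})$ and $V'_y=|U_{x,y}\cup\{w\}|$. Only points with $u_y>u_0$ contribute. For these points, $f_{x,y}\ge u_y$, and Lemma 4.2 for the single point $x$ gives $v_{x,y}\ge u_0/2$.

If $(x,y)$ is also good, then $v_{x,y}\ge f_{x,y}/2$. By Cauchy–Schwarz, (4.3) and (4.4),
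$$E\Big[\Big|\frac n{V'_y}-\frac1{f_{x,y}}\Big|\ \Big|\ y\Big]=\frac1{f_{x,y}}E\Big[\frac n{V'_y}\Big|\frac{V'_y}n-f_{x,y}\Big|\ \Big|\ y\Big]=O(\delta/u_y^2).$$
If $(x,y)$ is not good, which has negligible probability, the left side is $O(1/u_0)$.

Lemma 4.2 gives $P(u_y\le r)\le2r$ for $r\ge u_0$, so $E[u_y^{-2};\ u_y>u_0]=O(1/u_0)$. Replacing every weight $1/V'_y$ by $1/(nf_{x,y})$ therefore costs $O(\delta/u_0)$ in expectation, simultaneously for all $p\ge p_0$ and $q$.

After this replacement, the sum equals
$$\int_0^{1/u_0}\frac1n\,\#\{y:\ a_y+g_{x,y}>p,\ \ a_y+g_{w,y}>q,\ \ f_{x,y}<1/r\}\,dr.$$
For fixed $r$, these events form a class of bounded VC dimension as $p$ and $q$ vary. Each is a difference of two nested down-sets in $(a_y,g_{x,y},g_{w,y})$. By the VC bound and Lemma 4.2, the expected maximal difference between the integrand and the corresponding Gaussian probability is $O(\delta)$. The Gaussian probabilities integrate to $\psi_{a_x}(p,q)$. ∎

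### 4.3 Small foci are rare

The threshold involves foci of every size, including those too small for Lemma 4.3.

**Lemma 4.4.**

*(a) If $n\le d^{O(1)}$, then the variables $\min(n,1/v_{x,y})$ are uniformly integrable.*

*(b) For $N(0,I_d)$ data and fixed $\gamma'<1$, the variables $\min(d^{\gamma'd/2},1/v_{x,y})$ are uniformly integrable.*

**Proof of (a).** Given a good point $x$, the variable $X=a_z^0+g_{x,z}^0$ is a sum of independent centered terms. Their sub-exponential norms are $O(b_k)$, where $b_k=\lambda_k(1+|\zeta_{x,k}|)/\sqrt d$. Here $\sum_k b_k^2=O(1)$ and $\max_k b_k=O(\log d/\sqrt d)$. Taylor expansion of each log moment generating function gives
$$\log E[e^{sX}\mid x]=\sigma^2s^2/2+o(1)\qquad\text{uniformly for }|s|\le\log d.\tag{4.6}$$
The same expansion, without conditioning and with $\sigma_1^2$ in place of $\sigma^2$, holds for $X'=(a_x^0+a_y^0)/2+g_{x,y}^0$.

Tilt the law of $X$ by $e^{-sX}$, where $0\le s\le\log d-1$. By (4.6), $e^{\pm(X+s\sigma^2)}$ have bounded tilted means. So $|X+s\sigma^2|\le M$ with tilted probability at least $1/2$. Undoing the tilt gives
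$$P(X\le-s\sigma^2+M\mid x)\ge\tfrac13e^{-\sigma^2s^2/2-Ms}.\tag{4.7}$$

Fix $\epsilon>0$ with $(1-\epsilon)\sigma>\sigma_1$. For $1/n\le r\le r_0$, where $r_0$ is a small constant, put
$$p=(1-\epsilon)\sigma\sqrt{2\log(1/r)}=O(\sqrt{\log d}).$$
For good points, $a$ and $g$ differ from $a^0$ and $g^0$ by $o(1)$. So (4.7) gives $P(a_z+g_{x,z}\le-p\mid x)>r$ for good $x$ and large $d$.

If $x,y$ are good and $v_{x,y}\le r$, it follows that $a_y+g_{x,y}\le-p$ and $a_x+g_{x,y}\le-p$. Hence $X'\le1-p$. Chernoff's bound gives
$$P(v_{x,y}\le r)\le2e^{-(p-1)^2/(2\sigma_1^2)}+O(e^{-c\log^2d})=O(r^{1+c}).$$
This holds for all $r\ge1/n$, which proves (a).

**Proof of (b).** Let $F_x(r)$ be the Gaussian mass of the ball $B(x,r)$. The variable $L=-\log F_x(|x-y|)$ is standard exponential and independent of $x$, and $v_{x,y}\ge e^{-L}$. Put $Q(s)=P(|y|\ge|x|\mid L=s)$. Since $v_{x,y}$ is symmetric in $x$ and $y$, every decreasing $h\ge0$ satisfies
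$$E\,h(v_{x,y})\le2\int_0^\infty h(e^{-s})\,e^{-s}Q(s)\,ds.\tag{4.8}$$
We claim that
$$Q(s)\le M\exp\big(-c\min(s,d)\,e^{-2s/d}\big).\tag{4.9}$$

Put $s'=\min(s,d/4)$, which we may assume exceeds a large constant, and put $R=|x|$. Except with probability $2e^{-cs'}$, we have $|R^2-d|\le\sqrt{ds'}/20$. Fix such an $x$, and define $r$ by $F_x(r)=e^{-s}$.

*Bounds on $r$.* Bounding the density by its maximum gives $F_x(r)\le(er^2/d)^{d/2}$, so
$$r^2\ge d\,e^{-1-2s/d}.\tag{4.10}$$
For an upper bound, split a new point $z$ into its coordinate $z_1$ along $x$ and the remainder $z_\perp$. The event $\{|z_\perp|^2\le d,\ \sqrt{s'}/2\le z_1\le\sqrt{s'}\}$ has probability at least $e^{-s'}$. On it, $|z-x|^2\le d+R^2-R\sqrt{s'}/2$. So $r^2$ obeys the same bound. Consequently,
$$4R^2-r^2-2d\ge\sqrt{ds'}/3,\qquad\omega_0:=r/(2R)\le0.72.$$

*The direction of $y$.* Given $|y-x|=r$, let $\omega$ be the cosine of the angle between $x-y$ and $x$. Then $|y|^2=R^2+r^2-2rR\omega$, so $|y|\ge|x|$ exactly when $\omega\le\omega_0$. The density of $\omega$ is proportional to $e^{H(\omega)}$, where
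$$H(\omega)=rR\,\omega+\tfrac{d-3}2\log(1-\omega^2).\tag{4.11}$$
This function is concave, $|H''|\le13d$ on $[0,0.8]$, and
$$H'(\omega_0)=rR\,\frac{4R^2-r^2-2(d-3)}{4R^2-r^2}\ \ge\ \ell:=\frac{r\sqrt{s'}}{13}.$$
Put $\Delta=\ell/(26d)<0.01$. Then $H'\ge\ell/2$ on $(-1,\omega_0+\Delta]$. Translating the interval $(-1,\omega_0]$ by $\Delta$ shows that
$$P(\omega\le\omega_0)\le e^{-\Delta\ell/2}=e^{-\ell^2/(52d)}.$$
Together with (4.10), this proves (4.9).

Finally, put $m=d^{\gamma'd/2}$, choose $\gamma''\in(\max(\gamma',0),1)$, and let $s_1=\gamma''\frac d2\log d$. For any fixed $s_0\ge0$, (4.8) and (4.9) give
$$E[\min(m,1/v_{x,y});\ v_{x,y}\le e^{-s_0}]\le2\int_{s_0}^{s_1}Q(s)\,ds+2me^{-s_1}\le Me^{-cs_0}+Ms_1e^{-cd^{1-\gamma''}}+o(1).$$
The middle term also tends to zero, which proves (b). ∎

### 4.4 Proofs of main claims

**Proof of Theorem 2.1.** Put $X=\min(n,1/v_{x,y})$. By (4.4),
$$E[n/V_{x,y};\ n/V_{x,y}>R]\le E\min(X,X^2/R).$$
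So Lemma 4.4 shows that $n/V_{x,y}$ is uniformly integrable.

Let $\Gamma_R(a)=E\min\{R,1/f(A+Z_1,a+Z_1)\}$. By (4.3), $E|V_{x,y}/n-f_{x,y}|=O(\delta)$, and the function $\min(R,1/\cdot)$ is Lipschitz. Given a good $x$, the variables $\min(R,1/f_{x,y})$ are independent and bounded. By Lemma 4.2, their mean is $\Gamma_R(a_x)+O(R\delta)$. With uniform integrability, this yields
$$\lim_{R\to\infty}\limsup E|C_{x,x}-\Gamma_R(a_x)|=0.$$
The $a_x$ are independent and converge in law to $A$. Also $\Gamma_R\uparrow\Gamma$ locally uniformly. Hence $\hat\theta\to\theta$ and $C_{t,t}-\Gamma(a_t)\to0$.

For a fixed pair of sample points, $(a_x,a_w,g_{x,w})$ is tight. Lemma 4.3 and (4.5) therefore give
$$W_{x,w}-\Omega(a_x,a_w,g_{x,w})\to0.\tag{4.12}$$
By Markov's inequality, for each $\epsilon>0$, all but $o_P(n)$ points $x$ satisfy $|W_{x,t}-\Omega(a_x,a_t,g_{x,t})|\le\epsilon$.

Let $\rho(b,\theta')=P(\Omega(A,b,Z_1)\ge\theta')$. This is continuous, because $\Omega$ is continuous and strictly decreasing in $g$. The set $\{(a,g):\Omega(a,b,g)\ge\theta'\}$ is a down-set. So the fraction of points $x$ with $\Omega(a_x,a_t,g_{x,t})\ge\theta'$ is $\rho(a_t,\theta')+o_P(1)$. Taking $\theta'=\theta\pm2\epsilon$ and letting $\epsilon\to0$ gives the limit of $|N(t)|/n$.

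Finally, $\Omega(a,b,g)<\Gamma(b)$ always, and $\Omega(a,b,g)\to\Gamma(b)$ when $a\le b$ and $g\to-\infty$. Thus $\rho(b,\theta')>0$ exactly when $\theta'<\Gamma(b)$. ∎

**Proof of Theorem 3.1.** We have $\max_xW_{t,x}\le C_{t,t}=\Gamma(a_t)+o_P(1)$. Conversely, $\rho(b,\Gamma(b)-\epsilon)$ is bounded below on compact sets of $b$. By the preceding proof, some $x$ therefore has $W_{t,x}\ge\Gamma(a_t)-2\epsilon$, with probability tending to one. This proves the limit of the score.

Since $\hat\theta\to\theta$, the events $\{N(t)=\emptyset\}$ and $\{a_t>a_*\}$ differ with probability $o(1)$. This gives $\pi_0$. By exchangeability and the law of large numbers, it also gives the number of singletons.

Now take a good pair $x,w$ with $a_x,a_w\in[-B,a_*-\epsilon]$. For large $M$, every $y$ with $a_y\le-B$ and $g_{x,y},g_{w,y}\le-M$ has $\Omega$-values at least $\theta+c$ with both $x$ and $w$. By Lemma 4.2, a positive fraction of the points $y$ qualify. By (4.12), $x$ and $w$ have a common strong neighbor with probability tending to one.

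Letting $B\to\infty$ and $\epsilon\to0$, only $o_P(n^2)$ pairs in $\{x:a_x<a_*\}$ lie in different clusters. So one cluster contains all but $o_P(n)$ points of this set. ∎

The next proof needs more care. The vote is won by a margin barely above $\sqrt n$, and the threshold depends on the same data as the errors in cohesion. We handle this dependence by perturbing the test point. The perturbation moves the cohesion values while hardly changing the threshold or the law of $t$.

**Proof of Theorem 3.2.** The hypotheses give $\delta=o(\eta)$.

*Step 1: perturbing the test point.* For $s\in[0,1]$, obtain $t_s$ from $t$ by multiplying the $k$th coordinate of $\xi_t$ by $1+s\lambda_k/\sqrt d$. Squared Hellinger distance is subadditive over products, and $\sum_k\lambda_k^2/d=1$. So the laws of $(Y_t,t_s)$ and $(Y_t,t)$ are within $O(s)$ in total variation.

Fix $s_0\in(0,1)$, and let $s$ be uniform on $[0,s_0]$, independently of $T$. Replacing $t$ by $t_s$ changes the error probability by $O(s_0)$.

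Let $\hat\theta_s$ be the rescaled threshold of $S\cup\{t_s\}$, put $\epsilon_0=(\theta-1)/3$, and fix $B$. Let $\mathcal G$ be the event that all pairs $(x,t)$ with $x\in S$ are good and
$$|a_t|\le B,\qquad|\theta_S-\theta|\le\epsilon_0,\qquad|\hat\theta_s-\theta_S|\le\delta.$$
By Theorem 2.1, (2.2) and the total variation bound,
$$\limsup P(\mathcal G^c)\le P(|A|>B)+O(s_0).$$
In Steps 2 and 3, constants may depend on $B$ and $s_0$.

Expanding the definitions and using goodness, on $\mathcal G$ we have
$$|a_{t_s}-a_t-s|\le\delta,\qquad|g_{y,t_s}-g_{y,t}|\le\delta\quad\text{for all }y\in S.\tag{4.13}$$
Put $p_x=a_t+g_{x,t}$ and $q_x=a_x+g_{x,t}$. We compare the true votes $I_x$ with the limiting votes $J_x$, where
$$I_x=I(C_{x,t_s}\ge\hat\theta_s),\qquad J_x=I\big(\psi_{a_x}(p_x+s,q_x)\ge\theta_S\big).$$

*Step 2: the limiting vote has margin of order $\eta$.* Condition on $s$ and on a good $t$ with $|a_t|\le B$, and put $b=a_t+s$. Then $J_x=I(\Psi(a_x,b,g_{x,t})\ge\theta_S)$. The sets $\{\Psi(\cdot,b,\cdot)\ge\theta'\}$ are nested down-sets. By the VC bound and the first part of Lemma 4.2, uniformly in $\theta'$,
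$$\frac1n\sum_xY_tY_x\,I(\Psi(a_x,b,g_{x,t})\ge\theta')=\tfrac12P\big(\Psi(A,b,Z_1+\eta)<\theta'\le\Psi(A,b,Z_1-\eta)\big)+O_P(\delta).$$

Choose $a_-$ with $\Gamma(a_-)>\theta+\epsilon_0$. By Lemma 4.1(b), if $a\le a_-$ and $|\theta'-\theta|\le\epsilon_0$, then $g\mapsto\Psi(a,b,g)$ crosses the level $\theta'$ inside a fixed interval $[-M,M]$. The probability above is therefore at least $c\eta$. Taking $\theta'=\theta_S$, on $\mathcal G$ we obtain
$$\frac1n\sum_xY_tY_xJ_x\ge c\eta-O_P(\delta).\tag{4.14}$$

*Step 3: few votes differ.* Put $u_x=u(p_x-1)$ and
$$\mathcal E_x=\sup_{p\ge p_x-1,\ q}|K_{x,t}(p,q)-\psi_{a_x}(p,q)|+M\delta/u_x.$$
The denominators in $K_{x,t}$ depend only on $S$. So (4.5) and (4.13) place $C_{x,t_s}$ between the two values $K_{x,t}(p_x+s\pm2\delta,\ q_x\pm2\delta)$. Also, $\psi_{a_x}$ is $O(1/u_x)$-Lipschitz on $\{p\ge p_x-1\}$. On $\mathcal G$, therefore,
$$I_x\ne J_x\quad\Longrightarrow\quad|\psi_{a_x}(p_x+s,q_x)-\theta_S|\le\mathcal E_x.\tag{4.15}$$

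Neither $\mathcal E_x$ nor $\theta_S$ depends on $s$, so we can bound the probability of (4.15) over $s$ with $T$ fixed. Choose $a_+$ with $\Gamma(a_+)=\theta-2\epsilon_0$. There are two cases.

- If $p_x>0$ or $a_x>a_+$, then Lemma 4.1(b) gives $\psi_{a_x}(p_x+s,q_x)\le\theta-2\epsilon_0$. So (4.15) requires $\mathcal E_x\ge\epsilon_0$, and its probability is at most $\mathcal E_x/\epsilon_0$.
- Otherwise $q_x\le p_x+a_++B$, and Lemma 4.1(c) applies. The function of $s$ in (4.15) then decreases at rate at least $ce^{-\beta(|p_x|+1)^2/2}$. The probability of (4.15) is thus $O(\mathcal E_xe^{\beta(|p_x|+1)^2/2})$.

By Lemma 4.3, $E[\mathcal E_x\mid x,t]=O(\delta/u_x)$ for good pairs with $u_x\ge M\delta$. Choose $\chi$ with $\beta+\sigma^{-2}<\chi<1$. Both cases give
$$P(\mathcal G,\ I_x\ne J_x\mid x,t)\le\min\big\{1,\ M\delta\,e^{\chi\min(p_x,0)^2/2}\big\}.$$
When $u_x$ is too small for Lemma 4.3, the right side equals $1$ after enlarging its constant, so the bound still holds.

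The right side is a decreasing function of $g_{x,t}$ with values in $[0,1]$. By Lemma 4.2, its mean given a good $t$ with $|a_t|\le B$ is at most
$$M\delta\,E\,e^{\chi(B+|Z_1|)^2/2}+O(\delta)=O(\delta),$$
because $\chi<1$. Hence only $O_P(n\delta)$ votes differ on $\mathcal G$.

Combining this with (4.14), on $\mathcal G$ we have $n^{-1}\sum_xY_tY_xI_x\ge c\eta-O_P(\delta)$. Since $\delta=o(\eta)$, the upper limit of the error probability is at most $P(|A|>B)+O(s_0)$. Let $B\to\infty$ and $s_0\to0$. ∎

**Proof of Theorem 2.2.** Here $\Lambda\asymp d\log d\asymp\log n$. For $|x|\le3\sqrt d$ and $r\le\sqrt d$, the volume formula for a ball gives
$$\log(nF_x(r))=\Lambda+d\log r+O(d).\tag{4.16}$$

*Step 1: small foci have twice the size of the rank.* Fix $\epsilon\in(0,1/2)$ and condition on $x$ with $R=|x|\le3\sqrt d$. Let $y_j$ be its $j$th nearest neighbor. We claim that $V_{x,y_j}/j\to2$, uniformly in $x$ and in $e^{\epsilon\Lambda}\le j\le e^{(1-\epsilon)\Lambda}$.

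Put $y=y_j$ and $r=|x-y|$. Since $F_x(r)$ is a uniform order statistic, $nF_x(r)/j\to1$. By (4.16), $r\le d^{-c}$ with probability tending to one.

Given $r$, the cosine $\omega$ has the density (4.11). Its mode $\omega_*$ lies in $[0,rR/(d-3)]$. Since $H''\le-(d-3)$, integration by parts gives
$$1=E[-(\omega-\omega_*)H'(\omega)]\ge(d-3)E(\omega-\omega_*)^2.$$
Hence $|y|^2-|x|^2=r^2-2rR\omega\to0$.

The mass $F_x(r)$ decreases with $|x|$. On the other hand, $e^{|x|^2/2}F_x(r)$ increases with $|x|$, since it is the Gaussian integral of $\cosh\langle x,z\rangle$ over $|z|\le r$. It follows that $F_y(r)/F_x(r)\to1$.

The intersection $B(x,r)\cap B(y,r)$ lies in a ball of radius $\sqrt3\,r/2$. The density varies by a factor $e^{O(r\sqrt d)}$ on $B(x,r)$. So the intersection has mass $o(F_x(r))$, and $v_{x,y}=(2+o_P(1))j/n$.

Given $x$ and $y_j$, the count $V_{x,y}-j-1$ is binomial with parameters $n-j$ and $(v_{x,y}-F_x(r))/(1-F_x(r))$. The claim follows.

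For $0\le\kappa<1$, put $\Sigma_x(\kappa)=\sum_{e^{\kappa\Lambda}<j\le e^\Lambda}1/V_{x,y_j}$. Since $j/V_{x,y_j}\le1$ and $\epsilon$ is arbitrary,
$$\Sigma_x(\kappa)/\Lambda\to(1-\kappa)/2\quad\text{in conditional }L^1\text{, uniformly for }|x|\le3\sqrt d.\tag{4.17}$$

*Step 2: the threshold.* The ranks $e^\Lambda<j\le e^{(1+\epsilon)\Lambda}$ contribute at most $\epsilon\Lambda+1$ to $C_{x,x}$. For larger ranks, $n/V_{x,y_j}\le m:=d^{d/2}e^{-\epsilon\Lambda}$. By (4.4), Jensen's inequality and Lemma 4.4(b), their expected contribution is at most
$$E\min(m,n/V_{x,y})\le E\min(m,1/v_{x,y})=O(1).$$
Thus the ranks above $e^\Lambda$ contribute $o(\Lambda)$ in expectation. On the rare event $|x|>3\sqrt d$ we use $C_{x,x}=O(\Lambda)$. With (4.17), this gives $C_{x,x}/\Lambda\to1/2$ in $L^1$, and so $\hat\theta/\Lambda\to1/4$.

*Step 3: the neighborhood.* Simultaneously for all points $w$ whose rank from $t$ exceeds $e^{(1/2+\epsilon)\Lambda}$, (2.1) gives
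$$C_{t,w}\le\Sigma_t(\tfrac12+\epsilon)+o_P(\Lambda)=(\tfrac14-\tfrac\epsilon2+o_P(1))\Lambda.$$
So $|N(t)|\le e^{(1/2+\epsilon)\Lambda}$ with probability tending to one.

For the lower bound, condition on $t$ with $|t|\le2\sqrt d$. Define $r$ by $d\log r=-(\frac12+\epsilon)\Lambda$, and put $\kappa=(1-\epsilon)/2$. By (4.16), with probability tending to one:

- $B(t,r)$ contains $(1+o(1))nF_t(r)=e^{(1/2-\epsilon+o(1))\Lambda}$ points;
- $B(t,3r)$ contains at most $e^{\kappa\Lambda}$ points.

For $w\in S\cap B(t,r)$, the focus $U_{t,w}$ lies in both $B(t,2r)$ and $B(w,2r)$, and these balls lie in $B(t,3r)$. Hence
$$W_{t,w}\ge\min\{\Sigma_t(\kappa),\Sigma_w(\kappa)\}.$$

One extra point changes ranks and focus sizes by at most one, and so changes $\Sigma_w(\kappa)$ by $O(1)$. Thus (4.17) also holds for $w$ conditionally on $t$ and $w$. Its limit is $(1+\epsilon)/4>1/4$. By Markov's inequality, all but a fraction $o_P(1)$ of the points in $B(t,r)$ are strong neighbors of $t$. Let $\epsilon\to0$. ∎

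**Proof of Theorems 1 and 2.** Theorem 2 combines Theorems 2.1, 2.2 and 3.1, since $\Lambda\sim(1-1/\gamma)\log n$.

In Theorem 1 we have $\sqrt{d/n}\ge\log^8d$, so sufficiency follows from Theorem 3.2. Necessity is Proposition 3.3(a), applied along a subsequence. The error of the Count classifier does not depend on the direction of $\mu$, so for it the bound holds for every $\mu$. Finally, given $k=o(n)$, take $\eta^2=n^{-1}(n/k)^{1/4}$. Then $n\eta^2\to\infty$ and $\eta\to0$, and Proposition 3.3(b) applies with $\epsilon=1/2$. ∎

## 5. Discussion

The results support the use of online PaLD for high-dimensional classification. When each distance is nearly uninformative, a neighbor vote must pool a constant fraction of the sample to reach the optimal rate. We make no claim against knn with $k$ tuned to be proportional to $n$. The point is that PaLD finds this scale without tuning.

For anomaly detection, the cutoff should be calibrated on the reference data. Collecting more data is not a practical remedy, since for standard Gaussian data the false alarms persist until $n$ is about $d^{d/2}$.

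Several questions remain open. Our classification theorem assumes balanced classes with a common noise law, and it covers only the weak-signal range $|\mu|^2\ll\sqrt d$. We have not evaluated $\theta$ or $\pi_0$ numerically, bounded the rate of convergence of the threshold, or described the critical case $\gamma=1$.

### Conclusions

In high dimensions, mutual closeness is rare, so the rescaled natural threshold stays bounded. This accounts both for PaLD's optimal classification rate and for its constant false alarm rate. For standard Gaussian data, the regime ends in a discontinuous transition at $\log n\sim\frac d2\log d$.

## Appendix A. Lower bounds for other classifiers

**Proof of Proposition 3.3(a).** Give $\mu$ independent uniform coordinates $\pm b$, where $b^2=|\mu|^2/d$. Then $db^4=\eta^2$ and $nb^2=O(1)$.

Let $\bar x=n^{-1/2}\sum_{x\in S}Y_x\,x$. The posterior mean of the sign of $\mu_k$ is $m_k=\tanh(\sqrt n\,b\,\bar x_k)$, so $Em_k^2\le nb^2(1+nb^2)$.

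Given $S$ and $Y_t=\pm1$, the coordinates of $t$ are independent with densities $\varrho(z)(1\pm m_k\tanh bz)$. Here $\varrho$ is the equal mixture of $N(b,1)$ and $N(-b,1)$. The Hellinger affinity of these two densities is at least $1-m_k^2b^2(1+b^2)$.

The $m_k$ are independent. So the affinity between the two laws of $(S,t)$ is at least
$$(1-O(nb^4))^d=e^{-O(n\eta^2)}.$$
By Le Cam's inequality, every classifier has average error at least one quarter of the squared affinity. ∎

**Proof of Proposition 3.3(b).** Condition on $t$ and $Y_t$, and put $m_\pm=|t\mp\mu|^2/2$. With arbitrarily high probability, $m_\pm\asymp d$ and $|m_+-m_-|=2|\langle t,\mu\rangle|\le M\eta\sqrt d$.

The squared distance $|x-t|^2$ is noncentral chi-square. It can be generated by drawing a Poisson variable $P_x$ with mean $m_{Y_x}$, and then a central chi-square variable with $d+2P_x$ degrees of freedom. Given all the $P_x$ and all the distances to $t$, the labels are independent, with log-odds
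$$L_x=P_x\log(m_+/m_-)-(m_+-m_-)=(P_x-m_-)\log(m_+/m_-)+O(\eta^2).$$
Thus $E|L_x|^r=O(\eta^r)$ for every fixed $r\ge1$.

By Hölder's inequality, the sum of $L_x^2$ over the $k$ nearest neighbors is at most
$$k^{1-\epsilon}\Big(\sum_{x\in S}|L_x|^{2/\epsilon}\Big)^\epsilon=O_P(k^{1-\epsilon}n^\epsilon\eta^2)\to0.$$
By Pinsker's inequality, their labels are within $o_P(1)$ in total variation of independent fair signs. The error probability therefore tends to $1/2$. ∎
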